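\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\Res}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\tor}{\mathfrak t}
\newcommand{\hw}{\widetilde h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Equidistribution and exact convergence rates of adaptive finite elements for bilinear optimal control with fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the meshes that the standard adaptive finite element method generates for a bilinear optimal control problem governed by the integral fractional Laplacian of order $s\in(0,1)$ on a polygon. The control is discretized variationally, and the D\"orfler parameter lies below an explicit bound. We assume that the source has one sign and that the discrete solutions stay near a solution satisfying the second-order sufficient condition. We also assume that the pair of state and adjoint state has a nowhere vanishing Hessian and satisfies an interior regularity condition; the regularity is automatic for $s>1/2$ and Lipschitz data. Then, on the adaptive mesh with $N$ elements, every error indicator is of size $N^{-1}$, and the size of every element is given up to constants by an explicit formula. The energy error is of exact order $N^{-1/2}$, and the discrete states converge uniformly. The control error is $O(N^{-2/(3-s)})$. Under a nondegeneracy condition at one inactive point this order is exact, so the order $N^{-1}$ suggested by earlier experiments is not attained. For the equation $(-\Delta)^sw=1$ the description of the meshes holds for every polygon and every $s$, with no assumption on the solution.
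\end{abstract}

\section{Introduction}
This paper is concerned with the meshes and the errors that an adaptive finite element method produces for the problem
\begin{equation}\label{object}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^2\setminus\Omega .
\end{equation}
Here $\Omega\subset\R^2$ is a bounded Lipschitz polygon, $0<s<1$, $\lambda>0$, $f,y_d\in L^\infty(\Omega)$, and $U_{ad}=\{v\in L^\infty(\Omega):a\le v\le b\}$ with $0<a<b$. The operator is
\[
(-\Delta)^sv(x)=C_s\ \mathrm{p.v.}\int_{\R^2}\frac{v(x)-v(x')}{|x-x'|^{2+2s}}\,dx',\qquad C_s=\frac{4^ss\,\Gamma(1+s)}{\pi\,\Gamma(1-s)} .
\]

Optimality conditions and a priori estimates for this nonconvex problem are given in \cite{BFOQ}. Wang, Wang and Zhou \cite{WWZ} proposed an adaptive method driven by the weighted residual estimator of Faustmann, Melenk and Praetorius \cite{FMP}. They proved reliability, assuming that the discrete states are uniformly bounded, and a weak form of efficiency. For the variational discretization of \cite{Hinze}, their experiments indicate the order $N^{-1/2}$ for the energy error and $N^{-1}$ for the $L^2$ error of the control. Neither order is proved there.

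The second observation lies outside the usual theory of adaptivity. That theory bounds the total number of elements in terms of the error measured by the estimator. See \cite{BDD,Ste07,CFPP,DKS}, the recent results \cite{DS,Li} on marking strategies, \cite{GY} for convex control problems, and \cite{FMP} for the fractional Laplacian. It does not say where the elements are placed, and the error in a weaker norm depends on this. The optimal $L^2$ rates in \cite{DemSte,GYZ} are obtained with an $L^2$ estimator and with additional refinement that keeps the mesh mildly graded. For the fractional Laplacian, graded bisection meshes are constructed from a priori information in \cite{BN}, and local and maximum-norm estimates are studied in \cite{BLN,FKM,LW}. The principle that good meshes equidistribute the error goes back to one-dimensional work \cite{BR,BV}. We know of no earlier proof, for an elliptic problem in two or more dimensions, that D\"orfler's marking \cite{Dor} equidistributes the indicators element by element.

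In the present work we prove this for the semi-discrete method of \cite{WWZ}. Let $\delta$ be the distance to $\partial\Omega$, and let $\tor$ be the torsion function, that is, $(-\Delta)^s\tor=1$ in $\Omega$ and $\tor=0$ outside. Suppose that the solution satisfies Assumption \ref{ass} (a source of one sign, the second-order condition, interior regularity and a nonvanishing Hessian). Suppose also that the discrete solutions stay near it and that the marking parameter satisfies \eqref{theta}. Theorem \ref{main} shows that every element $K$ of the adaptive mesh with $N$ elements, with barycenter $x_K$, satisfies
\begin{equation}\label{law}
\eta(K)\simeq\frac1N,\qquad h_K\simeq\Big(\frac{\delta(x_K)^2}{N\,\tor(x_K)}\Big)^{1/(3-s)} .
\end{equation}
It also determines the pointwise error on each element. This proves the order $N^{-1/2}$, the efficiency of the estimator on the adaptive meshes, and the uniform bound assumed in \cite{WWZ}.

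By \eqref{law}, almost all elements are spent near $\partial\Omega$. There the control equals $a$ and is computed exactly, so its error is set by the much coarser interior mesh. Theorem \ref{control} gives, under one further condition at an inactive point,
\[
\|u-u_N\|_{L^p(\Omega)}\simeq N^{-2/(3-s)},\qquad 1\le p\le\infty .
\]
The exponent is $8/9$ for $s=3/4$ and $8/11$ for $s=1/4$. The assumptions on the solution hold, for every $s$, for the polygonal version of the first test problem of \cite{WWZ}.

The proof does not use the contraction and comparison arguments of \cite{Ste07,CFPP}. We first bound each indicator by the largest local interpolation error, on an arbitrary bisection mesh that is fine enough. This step combines a local energy estimate with duality, in the manner of Schatz and Wahlbin \cite{SW}. We then show that an element which is too small has a small indicator, and that an element which is too large has a large one. The latter fact rests on the antilocality of $(-\Delta)^s$, due to M.~Riesz \cite{Riesz}.

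The paper is organized as follows. Section 2 collects notation and tools. Section 3 studies the boundary behavior of the state, and Section 4 the stability of the optimality system. Section 5 contains the elementwise bounds for the indicators. Section 6 analyzes the adaptive algorithm and gives examples.

\section{Preliminaries}
We write $X\lesssim Y$ if $X\le CY$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$. Constants may depend on $s$, $\Omega$, the data, the exact solution and the initial mesh, but not on the current mesh.

\subsection{Sobolev spaces}
Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $L^2(\Omega)$ norm. Let $A=(-\Delta)^s$, $V=\{v\in H^s(\R^2):v=0\text{ outside }\Omega\}$, and
\[
a(v,\varphi)=\frac{C_s}2\iint_{\R^2\times\R^2}\frac{(v(x)-v(x'))(\varphi(x)-\varphi(x'))}{|x-x'|^{2+2s}}\,dx\,dx',\qquad\|v\|_s^2=a(v,v).
\]
We denote by $A^{-1}:V'\to V$ the solution operator of the Dirichlet problem. Operators act componentwise on pairs. We will use Hardy's inequality
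\begin{equation}\label{hardy}
\int_{\R^2}|v|^2|x-x_0|^{-2s}\,dx\lesssim\|v\|_s^2 .
\end{equation}
For $\beta>0$, let $X^\beta$ consist of all $g$ with $\sup_{x\in\Omega}\|g(x+\delta(x)\,\cdot)\|_{C^\beta(B(0,1/2))}<\infty$. Such functions are bounded.

\subsection{Discretization}
For a conforming shape regular triangulation $\T$, let $V_\T\subset V$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$. Let $I$ be the nodal interpolation operator. On $K\in\T$ put
\[
h=h_K=|K|^{1/2},\qquad\omega=\dist(\cdot,\partial K),\qquad
\hw^s=\begin{cases}h^s,&s\le1/2,\\ h^{1/2}\omega^{s-1/2},&s>1/2.\end{cases}
\]
The patch of $K$ is the union of the elements touching $K$. We fix $c_0>0$ such that $B(x,c_0h_K)\cap\Omega$ lies in this patch for all $x\in K$. By shape regularity,
\begin{equation}\label{shape}
h(x')\lesssim h(x)+|x-x'|,\qquad h_K\lesssim\delta(x_K),\qquad\|\hw^{-s}\|_{L^2(K)}\lesssim h_K^{1-s}.
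\end{equation}

\subsection{Mesh-refinement}
All meshes arise by newest vertex bisection from a mesh $\T_0$ labeled as in \cite{BDD}. Let $\mathbb F$ be the set of all elements of all these meshes. Let $\T_{\ell+1}$ be the coarsest conforming refinement of $\T_\ell$ in which the elements of $\M_\ell\subset\T_\ell$ are bisected. We use two facts from \cite{BDD,Ste08}. First,
\begin{equation}\label{closure}
\#\T_\ell-\#\T_0\le C_{\rm cl}\sum_{j<\ell}\#\M_j ,
\end{equation}
where $C_{\rm cl}$ depends only on $\T_0$. Second, for every $K'\in\T_{\ell+1}\setminus\T_\ell$ there is $K\in\M_\ell$ with
\begin{equation}\label{chain}
h_K+\dist(K,K')\lesssim h_{K'} .
\end{equation}

\subsection{Auxiliary results}
The Scott--Zhang projection $J$ onto $V_\T$ satisfies \cite[Lemma 3.2]{FMP}
\begin{equation}\label{sz}
\|Jv\|_s+\|\hw^{-s}(v-Jv)\|\lesssim\|v\|_s,\qquad v\in V .
\end{equation}
For $v\in V_\T$ we have the inverse estimates
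\begin{equation}\label{inv}
\|\hw^sAv\|\lesssim\|v\|_s\lesssim\|h^{-s}v\| .
\end{equation}
The first is \cite[Theorem 2.7]{FMP}, and the second is standard.

We split $A=A_{\rm near}+A_{\rm far}$ by restricting the integral to $|x-x'|<c_0h(x)$ and to its complement. The Cauchy--Schwarz inequality gives
\[
h(x)^{2s}|A_{\rm far}v(x)|^2\lesssim\int_{|x-x'|\ge c_0h(x)}\frac{|v(x)|^2+|v(x')|^2}{|x-x'|^{2+2s}}\,dx'.
\]
Here also $h(x')\lesssim|x-x'|$. Integrating over $x\in\Omega$, we obtain
\begin{equation}\label{far}
\|h^sA_{\rm far}v\|\lesssim\|h^{-s}v\|,\qquad v\in L^2(\Omega).
\end{equation}

Let $L^1_s=L^1(\R^2,(1+|x|)^{-2-2s}dx)$. If $Av=g$ in $B(0,2)$, $\beta\ge0$ and $0<\sigma<\beta+2s$, then the interior Schauder estimate reads
\begin{equation}\label{schauder}
\|v\|_{C^\sigma(B(0,1))}\lesssim\|v\|_{L^1_s}+\|g\|_{C^\beta(B(0,2))},
\end{equation}
where $C^0$ stands for $L^\infty$; see \cite[Section 2]{Sil}. The next lemma is the classical antilocality of $A$ \cite{Riesz,GSU}. We include the proof for the growth class that we need.

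\begin{Lemma}\label{ucp}
Let $v\in L^1_s$. If $v$ coincides with a polynomial on a disk and $Av=0$ on this disk, then $v$ is a polynomial on $\R^2$.
\end{Lemma}
\begin{proof}
Let the disk be centered at $0$, and let $n$ bound the degree. Let $\tilde v\in L^1_s$ be a derivative of order $n+1$ of a mollification of $v$ with small radius. Then $\tilde v=A\tilde v=0$ near $0$, so $\int\tilde v(\zeta)|\zeta-x|^{-2-2s}d\zeta=0$ for $x$ near $0$. Identify $\R^2$ with $\mathbb C$ and apply $\partial_x^j\bar\partial_x^k$ at $x=0$. This gives
\[
\int\tilde v(\zeta)|\zeta|^{-2-2s}\zeta^{-j}\bar\zeta^{-k}\,d\zeta=0,\qquad j,k\ge0 .
\]
The image of the finite measure $\tilde v|\zeta|^{-2-2s}d\zeta$ under $\zeta\mapsto1/\zeta$ thus has compact support and vanishing moments. Hence $\tilde v=0$, and all derivatives of $v$ of order $n+1$ vanish.
\end{proof}

\section{The state equation}
\subsection{Regularity estimate}
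Let $p_i$ be the vertices of $\Omega$. The infinite sector at $p_i$ carries a positive $s$-harmonic function that vanishes outside the sector and is homogeneous of a degree $\alpha_i\in(0,2s)$ \cite{BB}. Let $\alpha_-$ and $\alpha_+$ be the smallest and the largest of the numbers $s,\alpha_1,\alpha_2,\dots$. For $x\in\overline\Omega$ and $0\le r\lesssim1$ define
\[
m(x,r)=(\delta(x)+r)^s\prod_i(|x-p_i|+r)^{\alpha_i-s},\qquad m(x)=m(x,0),
\]
with $m(x)=0$ on $\partial\Omega$. Clearly $m(x,r)\simeq m(x',r)$ if $|x-x'|\lesssim r$. Only the nearest vertex matters in the product, and $|x-p_i|\ge\delta(x)$. Therefore, for $r\le R$,
\begin{equation}\label{mgrowth}
\Big(\frac{\delta(x)+R}{\delta(x)+r}\Big)^{\alpha_-}\lesssim\frac{m(x,R)}{m(x,r)}\lesssim\Big(\frac{\delta(x)+R}{\delta(x)+r}\Big)^{\alpha_+}.
\end{equation}
Since $\alpha_+<2s$, it follows that
\begin{equation}\label{mtail}
r^{2s}\int_\Omega\frac{m(x')\,dx'}{(r+|x-x'|)^{2+2s}}\lesssim m(x,r),\qquad m(x,r)\gtrsim(\delta(x)+r)^{\alpha_+}.
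\end{equation}

Let $G$ be the kernel of $A^{-1}$, and let $\phi=\min\{1,G(\cdot,x_*)\}$ for a fixed $x_*\in\Omega$. Jakubowski \cite{Jak} proved that $G(x,x')\simeq d^{2s-2}\phi(x)\phi(x')/\phi(\bar x)^2$. Here $d=|x-x'|$, and $\bar x\in\Omega$ satisfies $|\bar x-x|\lesssim\delta(\bar x)\simeq\delta(x)+d$. By the boundary Harnack principle \cite{Bog}, $\phi$ is comparable to $\delta^s$ along the sides and to the homogeneous solution near each vertex. The same principle and homogeneity show that the latter is comparable to $\delta^s|x-p_i|^{\alpha_i-s}$. Thus $\phi\simeq m$, and
\begin{equation}\label{green}
G(x,x')\simeq d^{2s-2}\frac{m(x)m(x')}{m(x',d)^2}\lesssim d^{2s-2}\frac{m(x')}{m(x',d)}\lesssim d^{2s-2}.
\end{equation}
Integrating in $x$ and using \eqref{mtail}, we find $\tor\simeq m$.

The lower bounds in the next lemma use the factorization $-\Delta=(-\Delta)^{1-s}A$. This device has been used to prove superharmonicity of fractional eigenfunctions \cite{KS}.

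\begin{Lemma}\label{reg}
Let $v=A^{-1}g$ with $g\in X^\beta$ and $\beta>2-2s$.
\begin{itemize}
\item[(i)] There is $\gamma>0$ with $\|v(x+\delta(x)\,\cdot)\|_{C^{2+\gamma}(B(0,1/4))}\lesssim m(x)$ for all $x\in\Omega$.
\item[(ii)] Suppose that $g=f-uv$ with bounded $u,f\ge0$ and $f\not\equiv0$. Then $v\gtrsim m$ in $\Omega$, and $-\Delta v\gtrsim\delta^{-2}m$ near $\partial\Omega$.
\item[(iii)] We have $-\Delta\tor\gtrsim\delta^{-2}m$ in all of $\Omega$.
\end{itemize}
\end{Lemma}
\begin{proof}
We have $|v|\lesssim\tor\simeq m$. So (i) follows from \eqref{schauder} at the scale $\delta(x)/4$ and from \eqref{mtail}.

In (ii), testing with $v_-$ shows $v\ge0$. Put $\psi=\epsilon\tor-v$. Since $v\le\epsilon\tor$ where $\psi>0$, we have
\[
C_s(\diam\Omega)^{-2-2s}\int\psi_-\int\psi_+\le a(\psi,\psi_+)=\int(\epsilon-f+uv)\psi_+\le C\epsilon\int\psi_+ .
\]
As $\int\psi_-\ge\int v-\epsilon\int\tor$ and $\int v>0$, this forces $\psi_+=0$ for small $\epsilon$. Thus $v\gtrsim m$.

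Next we show that the distribution $\nu=g1_\Omega-Av$ on $\R^2$ is nonnegative. Write $0\le\varphi\in C_c^\infty(\R^2)$ as $\min\{\varphi,nv\}+\varphi_n$, where $\varphi_n=(\varphi-nv)_+$. Then $a(v,\min\{\varphi,nv\})\to\int_\Omega g\varphi$ as $n\to\infty$, while
\[
n\,a(v,\varphi_n)\le a(\varphi,\varphi_n)-a(\varphi_n,\varphi_n)\le\tfrac14a(\varphi,\varphi).
\]
So $\nu$ is a nonnegative measure. It vanishes in $\Omega$ and has the density $C_s\int v(x')|\cdot-x'|^{-2-2s}dx'$ outside $\overline\Omega$; in particular it is finite. Hence $v$ is the Riesz potential $c|\cdot|^{2s-2}*(g1_\Omega-\nu)$. For $x\in\Omega$ we get
\[
-\Delta v(x)=(-\Delta)^{1-s}(g1_\Omega)(x)+c(2-2s)^2\int|x-x'|^{2s-4}\,d\nu(x').
\]
The first term is $O(\delta(x)^{2s-2})$, because $g\in X^\beta$. There is a disk outside $\overline\Omega$ whose radius and whose distance to $x$ are both $\simeq\delta(x)$. On it the density of $\nu$ is $\gtrsim\delta(x)^{-2s}m(x)$. So the second term is $\gtrsim\delta(x)^{-2}m(x)$, and by \eqref{mtail} it dominates near $\partial\Omega$. This proves (ii). For $g=1$ the first term is positive, which gives (iii).
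\end{proof}

\subsection{Local approximation errors}
The energy error of an element of size $r$ at $x$ will be measured by
\[
\mu(x,r)=r^{3-s}\,\Xi(x,r),\qquad\Xi(x,r)=(\delta(x)+r)^{-2}m(x,r).
\]
Put $\kappa=1-s+\alpha_-$. By \eqref{mgrowth}, for $0<r\le R$,
\begin{equation}\label{mugrowth}
\Big(\frac Rr\Big)^{\kappa}\lesssim\frac{\mu(x,R)}{\mu(x,r)}\lesssim\Big(\frac Rr\Big)^{3-s},\qquad
1\lesssim\frac{\Xi(x,r)}{\Xi(x,R)}\lesssim\Big(1+\frac R{\delta(x)}\Big)^2 .
\end{equation}
Moreover $\mu(x,r)\simeq\mu(x',r)$ if $|x-x'|\lesssim r$. For $K\in\mathbb F$ define
\[
\mu_K=\sup\big\{(h_K/h_{K'})^\kappa\mu(x_{K'},h_{K'}):K'\in\mathbb F,\ K'\subset K\big\}.
\]
Then, for each child $K'$ of $K$,
\begin{equation}\label{muK}
\mu_K\simeq\mu(x_K,h_K)\simeq h_K^{3-s}\frac{\tor(x_K)}{\delta(x_K)^2},\qquad\mu_K\lesssim\mu_{K'}\le q\mu_K,\qquad q=2^{-\kappa/2}.
\end{equation}
The elements along the middle third of a side of $\Omega$ have $\mu_K\simeq h_K$. Hence every mesh satisfies
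\begin{equation}\label{musum}
\sum_{K\in\T}\mu_K\gtrsim1 .
\end{equation}

\begin{Lemma}\label{count}
Let $x\in\overline\Omega$, $0<r\lesssim1$ and $E>0$, and let $\mathbb F'=\{K\in\mathbb F:K\subset B(x,r)\}$. Then
\[
\#\{K\in\mathbb F':\mu_K\ge E\}\lesssim\frac{\mu(x,r)}E,\qquad
\sum_{K\in\mathbb F',\ \mu_K\le E}\mu_K^2\lesssim E\mu(x,r),\qquad
\sum_{K\in\mathbb F'}\mu_K^2\lesssim\mu(x,r)^2 .
\]
\end{Lemma}
\begin{proof}
All $K\in\mathbb F'$ have $\mu_K\lesssim\mu(x,r)$. So the last two bounds follow from the first by dyadic summation, and in the first we may assume $E\lesssim\mu(x,r)$.

If $r\le\delta(x)/2$, then $\mu_K\simeq(h_K/r)^{3-s}\mu(x,r)$. The number in question is then $\lesssim(\mu(x,r)/E)^{2/(3-s)}$, and $2/(3-s)<1$.

Let $r>\delta(x)/2$. Consider the Whitney squares $W$ of $\Omega$ that meet $B(x,r)$. If $W$ has side $\varrho$ and distance $\simeq d$ from the nearest vertex $p_i$, put $\mu_W=\varrho\,d^{\alpha_i-s}$. For given dyadic $\varrho$ and $d$ there are $\lesssim\min\{d,r\}/\varrho$ such squares. For given $d$, the number of those with $\mu_W\ge E$ is therefore $\lesssim\min\{d,r\}d^{\alpha_i-s}/E$. Either only values $d\simeq|x-p_i|$ occur, or only values $d\lesssim r$. Since $1+\alpha_i-s>0$, summation gives $\#\{W:\mu_W\ge E\}\lesssim\mu(x,r)/E$ for every $E>0$.

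As in the first case, $W$ contains the barycenters of $\lesssim(\mu_W/E)^{2/(3-s)}$ elements with $\mu_K\ge E$, and of none unless $\mu_W\gtrsim E$. The total is $\lesssim\sum_{k\ge0}2^{2k/(3-s)}\mu(x,r)/(2^kE)\lesssim\mu(x,r)/E$.
\end{proof}

\begin{Lemma}\label{interp}
Let $v$ be as in Lemma \ref{reg}(i). For every mesh $\T$ and every $K\in\T$,
\[
h_K^{1-s}\|v-Iv\|_{L^\infty(K)}+\|\hw^sA_{\rm near}(v-Iv)\|_{L^2(K)}\lesssim\mu_K .
\]
\end{Lemma}
\begin{proof}
Put $L=h_K^{s-1}\mu_K$. We claim that there is an affine function $P$ with $|v-P|+h_K|\nabla(Iv-P)|\lesssim L$ on the patch of $K$, and that $|A_{\rm near}v|\lesssim Lh_K^{-2s}$ on $K$.

If $\delta(x_K)/h_K$ exceeds a large constant, Lemma \ref{reg}(i) gives $|D^2v|\lesssim Lh_K^{-2}$ on a disk containing the patch, and we take a Taylor polynomial. Otherwise $L\simeq m(x_K,h_K)$, and we take $P=0$. In that case $A_{\rm near}v=g-A_{\rm far}v$, and both terms are $\lesssim Lh_K^{-2s}$ by \eqref{mtail}. This proves the claim and the bound for $v-Iv$.

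For $x\in K$, the function $Iv$ is affine on $B(x,\omega(x))$. Hence
\[
|A_{\rm near}Iv(x)|\lesssim\frac L{h_K}\int_{\omega(x)}^{h_K}r^{-2s}\,dr .
\]
The integral is $\lesssim h_K^{1-2s}$, $\log(h_K/\omega)$ or $\omega^{1-2s}$ for $s<1/2$, $s=1/2$ or $s>1/2$, respectively. In each case its product with $\hw^s$ has $L^2(K)$ norm $\lesssim h_K^{2-s}$.
\end{proof}

\section{The optimal control problem}
\subsection{First and second order optimality conditions}
Let $j$ be the reduced cost functional of \eqref{object}--\eqref{state}, and let $\Pi(t)=\min\{b,\max\{a,t\}\}$. A local minimizer $u$, its state $y$ and its adjoint state $z$ satisfy \cite{BFOQ}
\[
Ay+uy=f,\qquad Az+uz=y-y_d,\qquad u=\Pi(yz/\lambda).
\]
With $w=(y,z)$, $g_0=(f,-y_d)$ and $F(y,z)=(0,y)-\Pi(yz/\lambda)\,(y,z)$, this system becomes
\begin{equation}\label{system}
Aw=g_0+F(w).
\end{equation}
We fix a solution $w\in V^2$. It is bounded, by the maximum principle. Replacing $w$ by $w+\xi$ changes $\Pi(yz/\lambda)$ by $\lesssim\min\{1,|\xi|+|\xi|^2\}$. Therefore
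\begin{equation}\label{lip}
|F(w(x)+\xi)-F(w(x))|\lesssim|\xi|\qquad\text{for all }\xi\in\R^2,
\end{equation}
with no bound on $\xi$. The second derivative of $j$ is \cite[Theorem 4.5]{BFOQ}
\begin{equation}\label{second}
j''(u)(v,v)=\lambda\|v\|^2-2(vy_v,z)+\|y_v\|^2,\qquad y_v=-(A+u)^{-1}(vy).
\end{equation}
A direction $v\in L^\infty(\Omega)$ is critical if $v=0$ where $\lambda u\ne yz$, $v\ge0$ where $u=a$, and $v\le0$ where $u=b$. From now on we suppose the following.

\begin{Assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $f\not\equiv0$, and either $f\ge0$ or $f\le0$.
\item[(ii)] $j''(u)(v,v)>0$ for every critical direction $v\ne0$.
\item[(iii)] $f-uy$ and $y-y_d-uz$ belong to $X^\beta$ for some $\beta>2-2s$.
\item[(iv)] $D^2y$ and $D^2z$ have no common zero in $\Omega$.
\end{itemize}
\end{Assumption}

Condition (iii) holds whenever $s>1/2$ and $f,y_d$ are Lipschitz continuous. Indeed, \eqref{schauder} then gives $w\in X^\beta$ for all $\beta<1$, and $F$ is locally Lipschitz. Near $\partial\Omega$, condition (iv) follows from (i) and (iii) by Lemma \ref{reg}. That lemma, together with (iv) on compact subsets, gives
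\begin{equation}\label{nondeg}
|y|\simeq|w|\simeq m,\qquad|D^2w|\simeq\delta^{-2}m\qquad\text{in }\Omega,
\end{equation}
and $y$ has one sign.

\begin{Lemma}\label{stab}
There is $\epsilon_0>0$ such that every $e\in L^1(\Omega)^2$ with $\|e\|_{L^1}\le\epsilon_0$ satisfies
\[
\|e\|_{L^1}\lesssim\big\|e-A^{-1}\big(F(w)-F(w-e)\big)\big\|_{L^1}.
\]
\end{Lemma}
\begin{proof}
Otherwise there are $t_n\downarrow0$ and $v_n$ with $\|v_n\|_{L^1}=1$ and
\[
v_n-A^{-1}\frac{F(w+t_nv_n)-F(w)}{t_n}\to0\quad\text{in }L^1 .
\]
The operator $A^{-1}$ is compact on $L^\infty$ by \eqref{schauder} and $\tor\simeq m$, and hence on $L^1$ by duality. In view of \eqref{lip}, a subsequence of $v_n$ converges to some $v=(y',z')\ne0$, almost everywhere and with an integrable majorant. The map $F$ is locally Lipschitz and directionally differentiable, so $v=A^{-1}F'(w;v)$. Iterating the bound $|v|\lesssim|\cdot|^{2s-2}*|v|$ on $\Omega$ shows that $v$ is bounded, and so $v\in V^2$.

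Let $u'$ be the derivative of $\Pi$ at $yz/\lambda$ in the direction $(zy'+yz')/\lambda$. Then $u'$ is critical, $\lambda u'^2=(zy'+yz')u'$, and
\[
(A+u)y'=-u'y,\qquad(A+u)z'=y'-u'z .
\]
These equations give $(u'y,z')=(u'z,y')-\|y'\|^2$. So $j''(u)(u',u')=0$ by \eqref{second}. Hence $u'=0$, and then $v=0$, a contradiction.
\end{proof}

\subsection{The semi-discrete scheme}
A discrete solution is a pair $w_\T=(y_\T,z_\T)\in V_\T^2$ whose residual
\[
\Res=g_0+F(w_\T)-Aw_\T
\]
is orthogonal to $V_\T^2$. Together with $u_\T=\Pi(y_\T z_\T/\lambda)$, this is the first-order system of the variational discretization. The estimator of \cite{WWZ} is given by
\[
\eta(U)=\|\hw^s\Res\|_{L^2(U\cap\Omega)},\qquad\eta=\eta(\Omega).
\]
Put $e=w-w_\T$ and $e_0=A^{-1}\Res$. By \eqref{lip},
\begin{equation}\label{erroreq}
Ae=\Res+k,\qquad e=e_0+A^{-1}k,\qquad k=F(w)-F(w_\T),\qquad|k|\lesssim|e| .
\end{equation}

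\section{A posteriori error analysis}
In this section $\T$ is an arbitrary bisection mesh, and $w_\T$ is any discrete solution with $\|e\|_{L^1}\le\epsilon_0$. We set
\[
E=\max_{K\in\T}\mu_K .
\]
By \eqref{mugrowth}, $E$ is small if and only if $\max h$ is small. Orthogonality and \eqref{shape} give, for continuous $v\in V^2$,
\begin{equation}\label{test}
\Big|\int\Res\cdot v\Big|\lesssim\sum_{K\in\T}\eta(K)\,h_K^{1-s}\|v-Iv\|_{L^\infty(K)} .
\end{equation}

\subsection{Reliability and a lower bound for the error}
\begin{Lemma}\label{rel}
We have $\|e\|_{L^\infty(K)}\gtrsim h_K^{s-1}\mu_K$ for all $K\in\T$, and $(\#\T)^{-1/2}\lesssim\|e\|_s\lesssim\eta$.
\end{Lemma}
\begin{proof}
Orthogonality and \eqref{sz} give $\|e_0\|_s\lesssim\eta$. Hence $\|e\|_{L^1}\lesssim\eta$ by Lemma \ref{stab}, and $\|e\|_s\lesssim\eta+\|e\|$ by \eqref{erroreq}. The upper bound follows from the compactness inequality $\|e\|\le\epsilon\|e\|_s+C_\epsilon\|e\|_{L^1}$.

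By \eqref{nondeg} and Lemma \ref{reg}(i), some entry of $D^2w$ has one sign and modulus $\gtrsim h_K^{s-3}\mu_K$ on a disk $B(x_K,ch_K)\subset K$. Test this entry with a bump function and integrate by parts. This gives $\|w-P\|_{L^2(K)}\gtrsim h_K^s\mu_K$ for every affine $P$, and the first claim follows. By the fractional Poincar\'e inequality and \eqref{musum},
\[
\|e\|_s^2\gtrsim\sum_K|e|_{H^s(K)}^2\gtrsim\sum_K\mu_K^2\gtrsim(\#\T)^{-1}.\qedhere
\]
\end{proof}

\subsection{Local upper bounds}
\begin{Lemma}\label{cacc}
There is a constant $C_0$ with the following property. Let $x_0\in K_0\in\T$, $h_{K_0}\le\rho\lesssim1$, $B_r=B(x_0,r)$, and
\[
D(\rho)=\mu(x_0,\rho)+\rho^{-s}\|e\|_{L^2(B_{C_0\rho})}+\rho^{1+s}\int_{\R^2\setminus B_\rho}\frac{|e(x)|\,dx}{|x-x_0|^{2+2s}} .
\]
Then
\[
\eta(B_\rho)^2+\int_{B_\rho}\frac{|e(x)|^2\,dx}{|x-x_0|^{2s}}\lesssim D(\rho)^2+D(\rho)\,\eta(B_{C_0\rho}).
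\]
\end{Lemma}
\begin{proof}
Write $D=D(\rho)$. By \eqref{shape} there is $C_1\ge2$ such that $B_{C_1\rho}$ contains the patches of all elements that meet $B_\rho$. Take a smooth cutoff $\chi$ that equals $1$ on $B_{C_1\rho}$, is supported in $B_{2C_1\rho}$, and has $|\nabla\chi|\lesssim1/\rho$. Choose $C_0\ge4C_1$ so that $B_{C_0\rho}$ contains all elements that meet $B_{2C_1\rho}$.

For $i=1,2$ put $b_i=\chi^ie-I(\chi^ie)$. On $K$ we have
\[
b_i=\chi^i(w-Iw)+(1-I)\big[(\chi^i-\chi^i(x_K))Ie\big].
\]
Lemma \ref{interp} and an inverse estimate for $Ie$ give $h_K^{1-s}\|b_i\|_{L^\infty(K)}\lesssim\mu_K+\rho^{-s}\|e\|_{L^2(K)}$. By Lemma \ref{count},
\begin{equation}\label{bubble}
\|h^{-s}b_i\|^2\le\sum_Kh_K^{2-2s}\|b_i\|_{L^\infty(K)}^2\lesssim D^2 .
\end{equation}
We now use the identity
\[
\|\chi e\|_s^2=a(e,\chi^2e)+\frac{C_s}2\iint\frac{(\chi(x)-\chi(x'))^2\,e(x)\cdot e(x')}{|x-x'|^{2+2s}}\,dx\,dx' .
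\]
Pairs of points in $B_{C_0\rho}$ contribute $\lesssim\rho^{-2s}\|e\|_{L^2(B_{C_0\rho})}^2$ to the integral. The other pairs contribute $\lesssim\|e\|_{L^1(B_{C_0\rho})}\rho^{-1-s}D$. Both quantities are $\lesssim D^2$. We bound $a(e,\chi^2e)$ by \eqref{erroreq}, \eqref{test} and \eqref{bubble}, and obtain
\[
\|\chi e\|_s^2\lesssim D^2+D\,\eta(B_{C_0\rho}).
\]
In view of \eqref{hardy}, it remains to show $\eta(B_\rho)\lesssim\|\chi e\|_s+D$.

On the patches of the elements that meet $B_\rho$ we have $b_1=w-Iw$. Hence, on $B_\rho\cap\Omega$,
\[
\Res=AI(\chi e)+A_{\rm near}(w-Iw)+A_{\rm far}b_1+A((1-\chi)e)-k .
\]
For the first term, \eqref{inv} and \eqref{sz} give
\[
\|\hw^sAI(\chi e)\|\lesssim\|J(\chi e)\|_s+\|h^{-s}(I-J)(\chi e)\|\lesssim\|\chi e\|_s+\|h^{-s}b_1\| .
\]
Each of the other terms contributes $\lesssim D$. For the second use Lemmas \ref{interp} and \ref{count}. For the third use \eqref{far} and \eqref{bubble}. The fourth is pointwise $\lesssim\rho^{-1-s}D$ on $B_\rho$, where $\hw\lesssim\rho$. The last is pointwise $\lesssim|e|$.
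\end{proof}

We apply this lemma on a partition that is much coarser than $\T$. Let $\vartheta\in(0,1)$ be a small number, to be fixed below, and put $E'=\vartheta^{-10}E$. Suppose that $E'<\min_{K\in\T_0}\mu_K$. Let $\mathcal P$ be the partition of $\Omega$ into the maximal elements $Q\in\mathbb F$ with $\mu_Q\le E'$. Define
\[
S=\max_{Q\in\mathcal P}\eta(Q),\qquad Y(v)=\max_{Q\in\mathcal P}h_Q^{-s}\|v\|_{L^2(Q)} .
\]
Until $\vartheta$ is fixed, all constants are independent of it. We have $\mu_Q\simeq E'$. Each $K\in\T$ lies in some $Q\in\mathcal P$, and then $h_K\lesssim\vartheta^3h_Q$ by \eqref{mugrowth}.

\begin{Lemma}\label{part}
Let $x\in Q\in\mathcal P$ and $h_Q\le\rho\lesssim1$. The elements $Q'\in\mathcal P$ that meet $B(x,\rho)$ satisfy $h_{Q'}\lesssim\rho$, and their number is $\lesssim\mu(x,\rho)/E'$. If $\rho\simeq h_Q$, then $h_{Q'}\simeq h_Q$. Moreover, for all $\rho\ge h_Q$ and $v\in L^2(\Omega)$,
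\begin{equation}\label{average}
\rho^{-2}\int_{B(x,\rho)}|v|\lesssim h_Q^{s-1}\,Y(v).
\end{equation}
\end{Lemma}
\begin{proof}
If $h_{Q'}\ge\rho$, then $\mu(x,h_{Q'})\simeq\mu_{Q'}\simeq\mu(x,h_Q)$, so $h_{Q'}\lesssim h_Q$ by \eqref{mugrowth}. The number of such $Q'$ is bounded by Lemma \ref{count}. If $\rho\simeq h_Q$, then $\mu(x_{Q'},h_Q)\simeq\mu_{Q'}$, and \eqref{mugrowth} gives $h_{Q'}\simeq h_Q$.

In \eqref{average} we may assume $\rho\le\diam\Omega$. For $x'\in Q'$, \eqref{mugrowth} gives
\[
E'h_{Q'}^{s-3}\simeq\Xi(x',h_{Q'})\lesssim\Big(1+\frac\rho{\delta(x')}\Big)^2\Xi(x,\rho)\lesssim\Big(1+\frac\rho{\delta(x')}\Big)^2E'h_Q^{s-3}.
\]
Therefore
\[
\int_{Q'}|v|\le Y(v)\int_{Q'}h_{Q'}^{s-1}\lesssim Y(v)\,h_Q^{s-1}\int_{Q'}(1+\rho/\delta)^{2/3}.
\]
The last integrals add up to $\lesssim\rho^2$.
\end{proof}

\begin{Theorem}\label{upper}
One can fix $\vartheta$ so that $S+Y(e)\lesssim E$ whenever $E$ is sufficiently small.
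\end{Theorem}
\begin{proof}
\emph{Step 1: $Y(e_0)\lesssim\vartheta^sS$ for small $\vartheta$.}
Let $x\in Q\in\mathcal P$ and $\rho=\vartheta h_Q$. By Lemma \ref{part}, every $K\in\T$ satisfies
\begin{equation}\label{small}
h_K\lesssim\vartheta^2\max\{\rho,\dist(x,K)\}.
\end{equation}
Let $\varphi$ be supported in $B(x,\rho)$ with $\|\varphi\|=1$, and put $\Psi=A^{-1}\varphi$. Then $(e_0,\varphi)=\int\Res\cdot\Psi$. Take a cutoff $\chi$ at the scale $\rho$ that equals $1$ on $B(x,2\rho)$ and is supported in $B(x,3\rho)$. Hardy's inequality gives $\|\chi\Psi\|_s\lesssim\|\Psi\|_s\lesssim\rho^s$. By \eqref{small}, $(1-J)(\chi\Psi)$ is supported in $B(x,4\rho)$. So \eqref{sz} yields
\begin{equation}\label{dualnear}
\Big|\int\Res\cdot\chi\Psi\Big|\lesssim\rho^s\,\eta(B(x,4\rho)).
\end{equation}

We turn to $\Phi=(1-\chi)\Psi$. Let $x'\in\Omega$ with $d=|x'-x|\ge2\rho$, and put $l=\min\{\delta(x'),d\}/8$. We claim that
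\begin{equation}\label{dualreg}
|\Phi(x')|+l^2|D^2\Phi(x')|\lesssim\rho\,d^{2s-2}\frac{m(x')}{m(x',d)} .
\end{equation}
Since $A\Psi=0$ in $B(x',2l)$, by \eqref{schauder} it suffices to bound
\[
l^{2s}\int|\Psi(\zeta)|\,(l+|\zeta-x'|)^{-2-2s}\,d\zeta
\]
by the right-hand side of \eqref{dualreg}. Note that $\|\varphi\|_{L^1}\lesssim\rho$. For $|\zeta-x'|\le d/4$, \eqref{green} gives $|\Psi(\zeta)|\lesssim\rho\,d^{2s-2}m(\zeta)/m(x',d)$, and \eqref{mtail} applies. The remaining $\zeta$ contribute $\lesssim\rho\,l^{2s}d^{-2}$, by the last bound in \eqref{green}. This is enough, because $(l/d)^{2s}\lesssim m(x')/m(x',d)$ by \eqref{mgrowth}.

Let $K\in\T$ be an element on which $\Phi$ does not vanish identically. By \eqref{small}, all its points have comparable distance $d\gtrsim\rho$ from $x$. We use the bound for $D^2\Phi$ if $\dist(K,\partial\Omega)\ge h_K$, and the bound for $\Phi$ otherwise. In both cases,
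\[
h_K^{1-s}\|\Phi-I\Phi\|_{L^\infty(K)}\lesssim\frac{\rho\,d^{2s-2}\,h_K^{3-s}}{\min\{\delta(x_K),d\}^2}\,\frac{m(x_K,h_K)}{m(x_K,d)}\simeq\rho\,d^{s-1}\frac{\mu_K}{\mu(x,d)} .
\]
For each $Q'\in\mathcal P$, Lemma \ref{count} gives
\[
\sum_{K\in\T,\ K\subset Q'}\eta(K)\mu_K\lesssim S\sqrt{EE'}=\vartheta^5SE'.
\]
By Lemma \ref{part}, the number of $Q'$ within distance $\lesssim d$ of $x$ is $\lesssim\mu(x,d+h_Q)/E'\lesssim\vartheta^{-3}\mu(x,d)/E'$. We insert these bounds into \eqref{test} and sum over dyadic $d\gtrsim\rho$:
\[
\Big|\int\Res\cdot\Phi\Big|\lesssim\vartheta^2S\rho\sum_dd^{s-1}\lesssim\vartheta^2\rho^sS .
\]
With \eqref{dualnear} this gives $\|e_0\|_{L^2(B(x,\rho))}\lesssim\rho^s\big(\eta(B(x,4\rho))+\vartheta^2S\big)$. Cover $Q$ by $\lesssim\vartheta^{-2}$ such disks with $\rho$-separated centers, and add the squares. We obtain $\|e_0\|_{L^2(Q)}\lesssim\rho^sS$, as required.

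\emph{Step 2: $Y(e)\lesssim Y(e_0)$.}
By \eqref{erroreq} and \eqref{green}, $|e|\lesssim|e_0|+|\cdot|^{2s-2}*|e|$. Let $\max_Qh_Q\le r\le1$. On $Q$ we split the convolution at the distances $h_Q$ and $r$. By Young's inequality, the nearest part has $L^2(Q)$ norm $\lesssim h_Q^{3s}Y(e)$. By \eqref{average}, the middle part is pointwise $\lesssim r^{2s}h_Q^{s-1}Y(e)$. By Lemma \ref{stab} and \eqref{average}, the last part is pointwise at most
\[
r^{-2}\|e\|_{L^1}\lesssim r^{-2}\|e_0\|_{L^1}\lesssim r^{-2}h_Q^{s-1}Y(e_0).
\]
Hence $Y(e)\lesssim r^{2s}Y(e)+r^{-2}Y(e_0)$. We fix $r$, independently of $\vartheta$, so that the first term can be absorbed. The condition $\max_Qh_Q\le r$ holds once $E'$ is small.

\emph{Step 3.}
Apply Lemma \ref{cacc} with $x_0\in Q$ and $\rho=\diam Q$. By Lemma \ref{part}, $D(\rho)\lesssim E'+Y(e)$ and $\eta(B_{C_0\rho})\lesssim S$. Taking the maximum over $Q$ and using Young's inequality, we find
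\[
S\lesssim E'+Y(e)\lesssim E'+\vartheta^sS .
\]
We fix $\vartheta$ so small that the last term can be absorbed.
\end{proof}

\subsection{Elementwise bounds for the indicators}
From now on $\vartheta$ is fixed, so that $E'\simeq E$.

\begin{Theorem}\label{element}
Let $K\in\T$.
\begin{itemize}
\item[(i)] If $E$ is sufficiently small, then $\eta(K)\lesssim E\,\big(\log(2E/\mu_K)\big)^{-1/4}$.
\item[(ii)] For each $\sigma\in(0,1]$ there are $c(\sigma),E_0(\sigma)>0$, independent of $\T$ and $K$, such that $E\le E_0(\sigma)$ and $\mu_K\ge\sigma E$ imply $\eta(K)\ge c(\sigma)E$.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Let $K\subset Q\in\mathcal P$, $x_0=x_K$ and $R=\diam Q$. Put
\[
a_i=(2^{-i}R)^{-s}\|e\|_{L^2(B_{2^{-i}R}\setminus B_{2^{-i-1}R})},\qquad i\ge0 .
\]
Theorem \ref{upper} and Lemma \ref{part} give $D(R)+\eta(B_{C_0R})\lesssim E$. So $\sum_ia_i^2\lesssim E^2$ by Lemma \ref{cacc}. For $\rho_n=2^{-n}R/C_0$, a decomposition into annuli gives
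\[
D(\rho_n)\lesssim(2^{-\kappa n}+2^{-n})E+\sum_{i\ge0}2^{-s|i-n|}a_i ,
\]
and therefore $\sum_{n\ge0}D(\rho_n)^2\lesssim E^2$.

Since $\eta(K)\le S\lesssim E$, we may assume that $E/\mu_K$ is large. By \eqref{mugrowth}, $R/h_K\gtrsim(E/\mu_K)^{1/3}$. So the number $M$ of indices $n$ with $\rho_n\ge\diam K$ is $\gtrsim\log(E/\mu_K)$. One of them has $D(\rho_n)\lesssim EM^{-1/2}$. Lemma \ref{cacc} at this radius gives $\eta(K)^2\lesssim E^2M^{-1/2}$.

(ii) Suppose that the claim fails for some $\sigma$. Then there are meshes, discrete solutions with errors $e_n$, and elements $K_n$ such that
\[
E_n\to0,\qquad\mu_{K_n}\ge\sigma E_n,\qquad\eta(K_n)/E_n\to0 .
\]
Constants may now depend on $\sigma$, and we pass to subsequences freely. Write $x_n=x_{K_n}$, $h_n=h_{K_n}$, $L_n=h_n^{s-1}\mu_{K_n}$, and
\[
\hat e_n(\xi)=L_n^{-1}e_n(x_n+h_n\xi).
\]
By \eqref{mugrowth}, $h_n$ is comparable to the size of the element of $\mathcal P$ that contains $K_n$. So Theorem \ref{upper} and Lemma \ref{part} show that $\hat e_n$ is bounded in $L^2_{\rm loc}(\R^2)$ and that
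\begin{equation}\label{blow}
R^{-2}\int_{B(0,R)}|\hat e_n|\lesssim1\qquad\text{for all }R\ge1 .
\end{equation}
Let $\hat e$ be a weak limit. It satisfies \eqref{blow} and hence lies in $L^1_s$.

There is a fixed disk $B$ about $0$ such that $x_n+h_nB\subset K_n$ and $\hw\simeq h_n$ on this set. By \eqref{erroreq},
\[
\|A\hat e_n\|_{L^2(B)}\lesssim\eta(K_n)/\mu_{K_n}+h_n^{2s}\to0 .
\]
By \eqref{blow}, the tails of $\hat e_n$ are uniformly small in $L^1_s$. Therefore $A\hat e=0$ in $B$. We distinguish two cases.

Suppose that $\delta(x_n)/h_n\to\infty$. The discrete solution is affine on $K_n$, so $D^2\hat e_n=h_n^2L_n^{-1}(D^2w)(x_n+h_n\,\cdot)$ on $B$. By Lemma \ref{reg}(i) and \eqref{nondeg}, this converges uniformly to a nonzero constant. So $\hat e$ is a nonconstant polynomial on $B$, and by Lemma \ref{ucp} on $\R^2$. This contradicts \eqref{blow}.

Suppose that $\delta(x_n)/h_n$ is bounded. Then $L_n\simeq m(x_n,h_n)$. By \eqref{mgrowth}, the functions $\hat w_n=L_n^{-1}w(x_n+h_n\,\cdot)$ are $\lesssim(1+|\xi|)^{\alpha_+}$. By \eqref{mtail}, $|A\hat w_n|\lesssim h_n^{2s-\alpha_+}\to0$ on $B$. So a weak limit $\hat w$ lies in $L^1_s$ and satisfies $A\hat w=0$ in $B$.

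The limit $\hat w-\hat e$ of the rescaled discrete solutions is affine on $B$. By Lemma \ref{ucp} it is a polynomial on $\R^2$. By the exterior cone condition it vanishes on some disk, so $\hat w=\hat e$. But $y$ has one sign and $|y|\simeq m$. By \eqref{mgrowth} and the interior cone condition, the averages of $|\hat w|$ over $B(0,R)$ are therefore $\gtrsim R^{\alpha_-}$. This again contradicts \eqref{blow}.
\end{proof}

\section{The adaptive algorithm}
We consider the following loop, with a parameter $\theta\in(0,1)$. For $\ell=0,1,2,\dots$:
\begin{itemize}
\item[$\star$] \emph{Solve.} Compute a discrete solution $w_\ell=(y_\ell,z_\ell)$ on $\T_\ell$, and put $u_\ell=\Pi(y_\ell z_\ell/\lambda)$.
\item[$\star$] \emph{Estimate.} Compute the indicators $\eta_\ell(K)$ for $K\in\T_\ell$.
\item[$\star$] \emph{Mark.} Sort the elements by decreasing indicator. Let $\M_\ell$ be the shortest initial segment with $\sum_{K\in\M_\ell}\eta_\ell(K)^2\ge\theta\eta_\ell^2$.
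\item[$\star$] \emph{Refine.} Bisect the elements of $\M_\ell$ and restore conformity to obtain $\T_{\ell+1}$.
\end{itemize}
Write $N_\ell=\#\T_\ell$ and $E_\ell=\max_{K\in\T_\ell}\mu_K$. The sequence $E_\ell$ is nonincreasing. Since \eqref{system} may have several solutions, we require that the discrete solutions stay near $w$:
\begin{equation}\label{near}
\|w-w_\ell\|_{L^1}\le\epsilon_0\qquad\text{for all large }\ell .
\end{equation}
Constants may now also depend on $\theta$ and on the computed sequence, but not on $\ell$ or $K$.

\begin{Lemma}\label{plain}
Under \eqref{near}, we have $\eta_\ell\to0$ and $E_\ell\to0$.
\end{Lemma}
\begin{proof}
For $g\in L^2(\Omega)^2$ let $v_\ell$ be the Galerkin approximation of $A^{-1}g$ on $\T_\ell$. Put $|g|_\ell=\|\hw_\ell^s(g-Av_\ell)\|_{L^2(\bigcup\M_\ell)}$. By \eqref{inv}, these seminorms are $\lesssim\|g\|$, and for $n\le\ell$,
\[
|g|_\ell\le\|\hw_\ell^s(g-Av_n)\|_{L^2(\bigcup\M_\ell)}+C\|v_\ell-v_n\|_s .
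\]
Each element is marked at most once, so $\max_{K\in\M_\ell}h_K\to0$. Since $\hw_\ell\le\hw_n$, the first term tends to zero for fixed $n$ by dominated convergence. The spaces are nested, so $(v_\ell)$ is a Cauchy sequence. Thus $|g|_\ell\to0$, uniformly on compact sets.

The solutions $w_\ell$ are bounded in $V^2$. Hence the loads $g_\ell^*=g_0+F(w_\ell)$ form a precompact set in $L^2(\Omega)^2$, and $\sqrt\theta\,\eta_\ell\le|g_\ell^*|_\ell\to0$. By Lemma \ref{rel}, $w_\ell\to w$. As $w$ is not affine on any element, every element is eventually refined. So $E_\ell\to0$.
\end{proof}

\begin{Theorem}\label{main}
Let Assumption \ref{ass} and \eqref{near} hold, and let $\theta\in(0,1)$ satisfy
\begin{equation}\label{theta}
\theta<(2^{\kappa/2}-1)/C_{\rm cl}.
\end{equation}
Then, for all large $\ell$ and all $K\in\T_\ell$,
\begin{gather}
\eta_\ell(K)\simeq\frac1{N_\ell},\qquad h_K\simeq\Big(\frac{\delta(x_K)^2}{N_\ell\,\tor(x_K)}\Big)^{1/(3-s)},\label{m1}\\
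\|w-w_\ell\|_{L^\infty(K)}\simeq\frac{h_K^{s-1}}{N_\ell}\lesssim N_\ell^{-\alpha_-/\kappa},\qquad
\|w-w_\ell\|_s\simeq\eta_\ell\simeq N_\ell^{-1/2}.\label{m2}
\end{gather}
\end{Theorem}
\begin{proof}
By Lemma \ref{plain}, the results of Section 5, with $\sigma=q$ in Theorem \ref{element}(ii), apply from some step $\ell_0$ on. Let $\tau_j$ be the smallest marked indicator in step $j$.

\emph{Step 1: $N_\ell E_\ell\simeq1$.}
The lower bound follows from \eqref{musum}. For the upper bound we divide the steps $j\ge\ell_0$ into two kinds.

A step is of the first kind if $\tau_j\ge c(q)E_j$. By Theorem \ref{element}(i), all its marked elements have $\mu_K\gtrsim E_j$. No element is marked twice. So, by Lemma \ref{count}, all steps $j<\ell$ of the first kind together mark $\lesssim1/E_\ell$ elements.

In a step of the second kind, $\tau_j<c(q)E_j$. By Theorem \ref{element}(ii), every element with $\mu_K\ge qE_j$ is marked. So $E_{j+1}\le qE_j$ by \eqref{muK}. Hence the sum of $E_\ell/E_j$ over the steps $j<\ell$ of the second kind is at most $q/(1-q)$. Because the largest indicators are marked first, we also have $\#\M_j\le\theta N_j+1$.

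We multiply \eqref{closure} by $E_\ell$ and obtain
\[
N_\ell E_\ell\le C+\frac{C_{\rm cl}\,\theta\,q}{1-q}\,\max_{j<\ell}N_jE_j .
\]
By \eqref{theta} the factor in front of the maximum is less than one. So $N_\ell E_\ell$ is bounded.

\emph{Step 2: $\mu_K\simeq E_\ell$ for all $K\in\T_\ell$.}
Let $j\ge\ell_0$. The unmarked elements and the last marked one carry more than $(1-\theta)\eta_j^2$. Therefore $N_j\tau_j^2\ge(1-\theta)\eta_j^2\gtrsim N_j^{-1}$ by Lemma \ref{rel}, and Step 1 gives $\tau_j\gtrsim E_j$. By Theorem \ref{element}(i), every $K\in\M_j$ has $\mu_K\gtrsim E_j$. If $K'$ is created in step $j$ and $K$ is as in \eqref{chain}, then
\[
\mu_{K'}\simeq\mu(x_K,h_{K'})\gtrsim\mu_K\gtrsim E_j .
\]
Each element of $\T_\ell$ was created in such a step $j<\ell$ or belongs to the finite set $\T_{\ell_0}$. This proves the claim.

\emph{Step 3.}
Steps 1 and 2 give $\mu_K\simeq1/N_\ell$. Now \eqref{m1} follows from Theorem \ref{element} and \eqref{muK}. Thus $\eta_\ell\simeq N_\ell^{-1/2}$, and Lemma \ref{rel} gives the statement on the energy error.

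By Step 2, $K$ is comparable in size to the element of $\mathcal P$ that contains it. An inverse estimate for $Ie$, Lemma \ref{interp} and Theorem \ref{upper} give
\[
\|e\|_{L^\infty(K)}\lesssim h_K^{s-1}\mu_K+h_K^{-1}\|e\|_{L^2(K)}\lesssim h_K^{s-1}/N_\ell .
\]
The reverse inequality is in Lemma \ref{rel}. Finally, $\mu_K\lesssim h_K^\kappa$ implies $h_K\gtrsim N_\ell^{-1/\kappa}$, and $(1-s)/\kappa-1=-\alpha_-/\kappa$.
\end{proof}

\begin{Theorem}\label{control}
Under the hypotheses of Theorem \ref{main},
\[
\|u-u_\ell\|_{L^\infty(\Omega)}\lesssim N_\ell^{-2/(3-s)} .
\]
Suppose in addition that $zD^2y+yD^2z\ne0$ at some point where $a<u<b$. Then, for all large $\ell$ and all $1\le p\le\infty$,
\[
\|u-u_\ell\|_{L^p(\Omega)}\simeq N_\ell^{-2/(3-s)} .
\]
\end{Theorem}
\begin{proof}
Put $H=N_\ell^{-1/(3-s)}$. The set $U=\{|yz|\ge\lambda a/2\}$ is compact in $\Omega$. By \eqref{m2}, $w_\ell\to w$ uniformly, so $u_\ell=u=a$ outside $U$ for large $\ell$. On the elements that meet $U$, Theorem \ref{main} gives $h_K\simeq H$ and $|w-w_\ell|\lesssim H^{s-1}/N_\ell=H^2$. This proves the upper bound.

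For the lower bound, choose a closed disk on which $a<u<b$ and on which one entry of $zD^2y+yD^2z$ does not vanish. Let $K$ lie in this disk. For large $\ell$ we have $\lambda(u-u_\ell)=yz-y_\ell z_\ell$ on $K$. An inverse estimate for $Iw-w_\ell$ gives $|\nabla(w-w_\ell)|\lesssim H$ there. Since $y_\ell$ and $z_\ell$ are affine on $K$,
\[
\lambda D^2(u-u_\ell)=zD^2y+yD^2z+O(H)\qquad\text{on }K .
\]
Testing the chosen entry with a bump function in $K$ gives $\|u-u_\ell\|_{L^1(K)}\gtrsim H^2|K|$. Summing over these $K$, we get $\|u-u_\ell\|_{L^1(\Omega)}\gtrsim H^2$.
\end{proof}

\begin{Example}
In the first test problem of \cite{WWZ}, both $y$ and $z$ equal the torsion function of a disk. On an arbitrary polygon the same construction reads
\[
y=z=\tor,\qquad u=\Pi(\tor^2/\lambda),\qquad f=1+u\tor,\qquad y_d=\tor-f .
\]
Let $\lambda a<\max\tor^2$, so that $a<u<b$ somewhere. Here $Aw=(1,1)$ and $f>0$. By Lemma \ref{reg}(iii), conditions (i), (iii), (iv) of Assumption \ref{ass} and the additional condition of Theorem \ref{control} hold for every $s\in(0,1)$. Since $z=y$, the middle term of \eqref{second} is nonnegative, so (ii) holds as well.

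In fact $u$ is the unique global minimizer. For $v\in U_{ad}$ with state $y+\xi$ we have $(A+v)\xi=-(v-u)y$. The adjoint equation gives
\[
j(v)-j(u)=(\lambda u-yz,v-u)+\tfrac\lambda2\|v-u\|^2+\tfrac12\|\xi\|^2-((v-u)z,\xi)\ge\tfrac\lambda2\|v-u\|^2 .
\]
By C\'ea's lemma and compactness, the discrete states, adjoint states and costs converge uniformly on $U_{ad}$ as $\max h\to0$. So \eqref{near} holds if $\T_0$ is fine enough and the $u_\ell$ are discrete global minimizers. Under \eqref{theta}, the control error is then of exact order $N_\ell^{-2/(3-s)}$, and $N_\ell\|u-u_\ell\|\to\infty$.
\end{Example}

\begin{Example}
Consider the scalar equation $(-\Delta)^sw=1$, for which the loop is that of \cite{FMP}. The proofs above apply with $F=0$. Lemma \ref{stab} is then trivial, \eqref{near} is not needed, and \eqref{nondeg} follows from Lemma \ref{reg}. Thus \eqref{m1} and \eqref{m2} hold for every polygon, every $s\in(0,1)$ and every admissibly labeled initial mesh, provided that $\theta$ satisfies \eqref{theta}. On each disk compactly contained in $\Omega$, the adaptive meshes are quasi-uniform with $\simeq N_\ell^{2/(3-s)}$ elements, and the maximum error there is $\simeq N_\ell^{-2/(3-s)}$.
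\end{Example}

\begin{Remark}
The theorems do not cover three dimensions, piecewise constant controls, or marking parameters that violate \eqref{theta}. In particular, they do not apply literally to the computations of \cite{WWZ} on a disk with $\theta=0.5$ and $\theta=0.7$. They do show that $N^{-1}$ is not the general asymptotic order of the method. For $s\le1/2$, Assumption \ref{ass}(iii) is a real restriction. It holds in the two examples, but it fails for smooth data when $u$ has a kink at the boundary of an active set.
\end{Remark}

\end{document}
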